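\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\calA{\mathcal{A}}
\def\calC{\mathcal{C}}
\def\calD{\mathcal{D}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Iterative Thresholding with Randomized Continuation for List Recovery of Sparse Signals beyond the Uniqueness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the recovery of an $s$-sparse signal from data $y$ with noise level $\epsilon$ when the mutual coherence $\mu$ of the real $n\times p$ matrix $\Psi$ violates the uniqueness condition $\mu s<1/2$, so that the answer may be a list. We add a random correction to iterative soft/hard thresholding with continuation. One run costs $O(np\ln(2+\|y\|/\epsilon))$ operations, and it succeeds if its output has no false index and $\ell^\infty$ error $O(\epsilon)$. Let $\mu s\le\theta$ with $\theta$ fixed. If $\theta<\sqrt2-1/2$, then for every signal a run succeeds with probability at least $\exp(-C\ln^2(2\|\Psi\|))$, independently of $n$, $p$ and $s$. For arbitrary $\theta$ the probability is at least $p^{-C\ln(2\|\Psi\|)}$ if the columns on the true support are well conditioned, which is automatic for $\theta<1$. Hence, for matrices of bounded norm, there are $O(1)$ $s$-sparse solutions when $\theta<\sqrt2-1/2$, and they can be listed in polynomial time when $\theta<1$. For a pair of orthonormal bases the two thresholds are $\sqrt2$ and $2$. Examples show that all four thresholds are sharp. The implied constants are very large.
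\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{parse} recovery seeks a vector with few nonzero entries that explains a set of linear measurements. The standard model is
\begin{equation}\label{eqn:model}
 y=\Psi x^\dag+\eta,\qquad \|\eta\|\le\epsilon ,
\end{equation}
where $\Psi\in\mathbb R^{n\times p}$, $p\ge2$, has unit columns $\psi_i$, and the support $\calA^\dag$ of $x^\dag$ has at most $s$ elements. The mutual coherence of $\Psi$ is $\mu=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|$.

The classical worst-case condition is $(2s-1)\mu<1$, or essentially $\mu s<1/2$. Under it, noiseless data determine $x^\dag$, and both basis pursuit and orthogonal matching pursuit find it \cite{DonohoElad,GribonvalNielsen,Tropp04}. A cheaper method is the iteration
\begin{equation}\label{eqn:ith}
 x\leftarrow T_t\big(x+\Psi^t(y-\Psi x)\big),
\end{equation}
whose coherence analysis goes back to \cite{Maleki}. Here $T_t$ is soft or hard thresholding at level $t$, applied componentwise:
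\[
 T_t(a)=\max(|a|-t,0)\sgn(a)\quad\text{or}\quad T_t(a)=a\,1_{\{|a|>t\}}.
\]
Jiao, Jin and Lu \cite{JJL} proved that if $\mu s<1/2$, then \eqref{eqn:ith} with geometrically decreasing $t$ returns an $x^*$ with
\begin{equation}\label{eqn:goal}
 \supp(x^*)\subset\calA^\dag,\qquad \|x^*-x^\dag\|_\infty=O(\epsilon),
\end{equation}
after a number of steps that is logarithmic in $1/\epsilon$.

The constant $1/2$ cannot be raised if every signal has to be identified uniquely \cite{CaiWangXu}. However, for all $\mu s<1$, least squares on the true support is stable, and almost every signal is still determined by its noiseless data. It is therefore natural to ask, as in coding theory, for a short \emph{list} containing a vector that satisfies \eqref{eqn:goal}. How far beyond $1/2$ is this possible, and at what cost?

Several works go past $1/2$ under further assumptions on the signal, such as randomness \cite{Tropp08} or decaying coefficients \cite{Herzet}. For a pair of orthonormal bases, uniqueness holds for $\mu s<1$, but basis pursuit is guaranteed only for $\mu s<\sqrt2-1/2$ \cite{EladBruckstein,FeuerNemirovski}. The closest algorithmic result is due to Dragotti and Lu \cite{DragottiLu}. For spikes and complex exponentials with noiseless data, they list all solutions with $\mu s<\sqrt2$ in polynomial time by Prony's method, and they treat some other structured pairs. Abo Khamis et al.\ \cite{AboKhamis} formulated list recovery for general dictionaries. They bound the size of lists in which no column is used too often, and leave polynomial-time algorithms as an open problem. \c{C}ivril \cite{Civril} proved hardness results for $\mu s$ unbounded and asked about exact solutions when $\mu s=O(1)$.

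In this work we show that beyond $1/2$ the problem is governed by the spectral norm $\|\Psi\|$, a quantity that plays no role in \cite{JJL}. Fix $\theta$, and let $\mu s\le\theta$ and $\|\Psi\|^2\le\rho$. We give a randomized form of \eqref{eqn:ith}, one run of which has the same order of cost as in \cite{JJL}. For arbitrary signal and noise, it attains \eqref{eqn:goal} with probability at least
\begin{itemize}
\item $\exp(-C\ln^2(2\rho))$, if $\theta<\sqrt2-1/2\approx0.914$;
\item $p^{-C\ln(2\rho)}$, if $\theta<1$, and also for every larger $\theta$ if the smallest singular value of $\Psi_{\calA^\dag}$ is bounded below.
\end{itemize}
The norm is bounded for tight frames with $p=O(n)$ and for unions of a fixed number of orthonormal bases. For these matrices, the first bound means that a constant number of runs suffices. The second gives polynomial time at \emph{any} constant value of $\mu s$, whenever least squares on the true support is itself stable. Table~\ref{tab:thr} shows the resulting thresholds.

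\begin{table}[h]
\centering
\caption{Sharp thresholds for $\mu s$. Each property holds when $\mu s$ stays a fixed distance below the entry. The first column is classical.}\label{tab:thr}
\begin{tabular}{lccc}
\hline
 & unique & bounded & polynomial\\
 & solution & list & list and time\\
\hline
bounded $\|\Psi\|$ & $1/2$ & $\sqrt2-1/2$ & $1$\\
two orthonormal bases & $1$ & $\sqrt2$ & $2$\\
\hline
\end{tabular}
\end{table}

Throughout, $G=\Psi^t\Psi$ and $E=G-I$. We write $v_{\calA}$ for the vector $v$ with its entries outside $\calA$ set to zero, and $\Psi_{\calA}$ for the matrix $\Psi$ restricted to vectors supported in $\calA$.

The method is stated in Algorithms \ref{alg:main} and \ref{alg:guess}, with parameters fixed in \eqref{eqn:par} below. At each level of the path, Algorithm \ref{alg:main} refits the current support. If the residual stays large, it replaces the refit by a random guess. It then takes one step of \eqref{eqn:ith}. The guess is built from a growing set $\calC$ of candidate indices, on which the interference is estimated from a few sampled columns. These are drawn from $\calC$ itself (\emph{local} sampling) or from all columns (\emph{global} sampling). The sampling is Maurey's empirical method \cite{Pisier}; guessing such a sample is a familiar device in approximation algorithms \cite{AKK,Barman}.

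\begin{algorithm}[hbt!]
\caption{Thresholding with randomized continuation}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x=0$ and $\lambda_0=(\|y\|+\epsilon)/\sqrt\sigma$.
\FOR{$\ell=0,1,\ldots$}
\STATE Put $\lambda=\lambda_\ell=2^{-\ell}\lambda_0$. If $\lambda<\lambda^*$, return $x^*=x$.
\STATE Put $\calA=\supp(x)$ and $u=x$. Repeat $K$ times:\\
 \quad $u\leftarrow u+(1+\theta)^{-1}(\Psi^t(y-\Psi u))_{\calA}$.
\STATE If $\|y-\Psi u\|>\delta\lambda\sqrt s$, replace $u$ by\\
 \quad $x+\lambda\,\mathrm{Guess}\big(\Psi^t(y-\Psi x)/\lambda\big)$.
\STATE $x\leftarrow T_{\lambda/4}(u+\Psi^t(y-\Psi u))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[hbt!]
\caption{$\mathrm{Guess}(b)$; all draws are uniform and independent}\label{alg:guess}
\begin{algorithmic}[1]
\STATE Set $\calC=\emptyset$.
\FOR{$m=1,\ldots,M$}
\STATE Put $\calD=\calC$ (local) or $\calD=\{1,\ldots,p\}$ (global).
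\STATE Draw $i_1,\ldots,i_k\in\calD$ and $c_1,\ldots,c_k\in\{-1,0,1\}$. Put $\hat r=\frac sk\sum_{j=1}^kc_je_{i_j}$, or $\hat r=0$ if $\calD=\emptyset$.
\STATE Draw $t\in h\mathbb Z\cap(0,\theta+3h]$. Put $w^m=T_t(b-E\hat r)_{\calC}$.
\STATE $\calC\leftarrow\calC\cup\{i:|(b-Gw^m)_i|>h\}$.
\ENDFOR
\STATE Draw $m\in\{1,\ldots,M\}$ and return $w^m$.
\end{algorithmic}
\end{algorithm}

The analysis rests on two facts. Only $O(\rho s)$ candidates are needed in a guess, and only a bounded number of levels need a guess, however long the path is. Theorem \ref{thm:main} is the resulting guarantee, and Theorem \ref{thm:sharp} gives matching examples.

\section{Convergence analysis}

The constants $\sqrt2-1/2$ and $\sqrt2$ come from the following inequality. For an $s$-sparse vector $v$, let
\[
 \Delta(v)=\|\Psi v\|^2-2\big(s-|\supp(v)|\big)\|Ev\|_\infty^2 .
\]

\begin{lemma}\label{lem:key}
Every $s$-sparse $v$ satisfies
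\[
 \Delta(v)\ge\big(1-\tfrac12(\mu s+\tfrac12)^2\big)\|v\|^2 .
\]
If $\Psi$ is a union of two orthonormal bases, then also
\[
 \Delta(v)\ge\big(1-\tfrac12\max(1,\mu s)^2\big)\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta_2=\mu|\supp(v)|$ and $\theta_1=\mu s-\theta_2$, so that $\mu\|v\|_1^2\le\theta_2\|v\|^2$. Since $|\langle v,Ev\rangle|\le\mu\|v\|_1^2$ and $\|Ev\|_\infty\le\mu\|v\|_1$,
\[
 \|v\|^2-\Delta(v)\le2\theta_2(\theta_1+\tfrac12)\|v\|^2\le\tfrac12(\mu s+\tfrac12)^2\|v\|^2 .
\]
For two bases, let $\omega\in[\frac12,1]$ be the larger of their two shares of $\|v\|_1$. As $E$ vanishes within each basis, we have $|\langle v,Ev\rangle|\le2\mu\omega(1-\omega)\|v\|_1^2$ and $\|Ev\|_\infty\le\mu\omega\|v\|_1$. Hence
\begin{align*}
 \|v\|^2-\Delta(v)&\le2(\omega\theta_2)(1-\omega+\omega\theta_1)\|v\|^2\\
 &\le\tfrac12(1-\omega+\omega\mu s)^2\|v\|^2 ,
\end{align*}
and $1-\omega+\omega\mu s\le\max(1,\mu s)$.
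\end{proof}

\begin{assumption}\label{ass:main}
We are given $s$, $\epsilon>0$, $\theta\ge1/2$, $\sigma\in(0,1]$ and $\rho\le p$ such that \eqref{eqn:model} holds, $\mu s\le\theta$ and $\|\Psi\|^2\le\rho$. Moreover, one of the following is true.
\begin{itemize}
\item[(L)] Sampling is local, and $\Delta(v)\ge\sigma\|v\|^2$ for all $v$ supported in $\calA^\dag$.
\item[(G)] Sampling is global, and $\|\Psi v\|^2\ge\sigma\|v\|^2$ for all $v$ supported in $\calA^\dag$.
\end{itemize}
\end{assumption}

The inequality in (L) implies that in (G). By Lemma \ref{lem:key}, it holds for \emph{every} support, with $\sigma$ depending only on $\theta$, if $\theta<\sqrt2-1/2$, and for two orthonormal bases if $\theta<\sqrt2$. By the bounds on $\langle v,Ev\rangle$ in its proof, the inequality in (G) holds for every support with $\sigma=1-\theta$ if $\theta<1$, and for two orthonormal bases with $\sigma=1-\theta/2$ if $\theta<2$. For two bases one can take $\rho=2$.

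We make the \textit{a priori} choice
\begin{equation}\label{eqn:par}
\begin{aligned}
 h&=2^{-18}\sigma\theta^{-6}, & M&=\lceil1/h\rceil,\qquad \lambda^*=\epsilon/h,\\
 R&=81\theta^3M\rho/h^2, & k&=\lceil2\theta^2h^{-2}\ln(4R/h)\rceil,\\
 \delta&=\sqrt\sigma/(16\theta), & K&=\lceil16(1+\theta)/\delta^2\rceil .
\end{aligned}
\end{equation}
Since $\theta\ge1/2$, we have $h\le\min\{2^{-12},\,1/(256\theta^2),\,\delta/4\}$. Put $Z=R$ in case (L) and $Z=p$ in case (G).

We repeatedly use $\|Ev\|_\infty\le\theta\|v\|_1/s$ and $|T_t(a)-a|\le t$. As in \cite[Lemma 1]{JJL}, if $|a-a^\dag|\le t$, then
\begin{equation}\label{eqn:thr}
 |T_t(a)-a^\dag|\le2t,\quad\text{and } T_t(a)=0\text{ when }a^\dag=0 .
\end{equation}

\begin{lemma}\label{lem:sample}
Let Assumption \ref{ass:main} hold, and let $r$ be $s$-sparse with $\|r\|_\infty\le1$. Consider a round of Algorithm \ref{alg:guess} that starts with $|\calC|\le Rs$. With probability at least $\frac12(3Z)^{-k}$, all but at most $hs$ indices $j\in\calC$ satisfy
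\begin{equation}\label{eqn:sample}
 |(E(\hat r-r_{\calD}))_j|\le h .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\calC\ne\emptyset$. Let $X$ equal $s\sgn(r_i)e_i$ with probability $|r_i|/s$ for $i\in\calD$, and $0$ otherwise. Then $X$ has mean $r_{\calD}$, and $\|EX\|_\infty\le\theta$.

Suppose first that $\hat r$ is the average of $k$ independent copies of $X$. By Hoeffding's inequality, \eqref{eqn:sample} fails for a given $j$ with probability at most $2\exp(-kh^2/(2\theta^2))\le h/(2R)$. The expected number of failures in $\calC$ is at most $hs/2$, so the desired event has probability at least $1/2$.

The algorithm uses the vectors $sc_je_{i_j}$ in place of the copies of $X$. It gives each vector $\pm se_i$, $i\in\calD$, probability $1/(3|\calD|)$, where the law of $X$ gives at most $1/s$. It gives $0$ probability $1/3$. The likelihood ratio of each draw is thus at least $\frac13\min(1,s/|\calD|)\ge1/(3Z)$, and the claim follows.
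\end{proof}

The next lemma treats a single level of the path.

\begin{lemma}\label{lem:guess}
Let Assumption \ref{ass:main} hold. Let $b=\Psi^t(\Psi r+\xi)$, where $\supp(r)\subset\calA^\dag$, $\|r\|_\infty\le1$ and $\|\xi\|\le h$. Then $\mathrm{Guess}(b)$ returns a vector $w$ with $\|w-r\|_1\le s/(8\theta)$ with probability at least
\[
 \pi_0=\frac1M\Big(\frac{h}{4\theta}(3Z)^{-k}\Big)^M .
\]
\end{lemma}
\begin{proof}
Consider one round, with $\calC$ the candidate set at its start and $w=w^m$. Put
\[
 v=r-r_{\calC},\quad s_1=|\calA^\dag\cap\calC|,\quad a=\|E(r-r_{\calD})\|_\infty .
\]
Thus $a=\|Ev\|_\infty$ in case (L) and $a=0$ in case (G). In both cases $a\le\theta\|v\|_1/s\le\theta$. Call the round \emph{regular} if the event of Lemma \ref{lem:sample} occurs and $t\in[a+2h,a+3h)$. There are at most $2\theta/h$ possible values of $t$, and one of them lies in this interval. We first establish three properties of a regular round.

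\emph{Step 1: the error of $w$.} We have
\[
 b-E\hat r-r=E(r-r_{\calD})+E(r_{\calD}-\hat r)+\Psi^t\xi .
\]
At an index $j\in\calC$ satisfying \eqref{eqn:sample}, this vector has modulus at most $a+2h\le t$. By \eqref{eqn:thr}, $|w_j-r_j|\le2t$, and $w_j=0$ if $j\notin\calA^\dag$. At every index its modulus is at most $2\theta+h$, so $|w_j-r_j|\le t+2\theta+h\le4\theta$ for all $j\in\calC$. Hence $\|w-r\|_\infty\le4\theta$, and
\begin{equation}\label{eqn:onC}
 \|w-r_{\calC}\|_1\le2ts_1+4\theta hs\le2as_1+16\theta hs .
\end{equation}
Adding $\|v\|_1$ and using $1+2\theta\le4\theta$ gives
\begin{equation}\label{eqn:total}
 \|w-r\|_1\le4\theta\|v\|_1+16\theta hs\le5\theta s .
\end{equation}

\emph{Step 2: few indices are added.} By Step 1,
\[
 \|\Psi(r-w)\|^2\le\|r-w\|^2+\mu\|r-w\|_1^2\le(20\theta^2+25\theta^3)s,
\]
which is at most $65\theta^3s$. Therefore
\[
 \|b-Gw\|^2\le\rho\big(\sqrt{65\theta^3s}+h\big)^2\le81\theta^3\rho s .
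\]
So line 6 adds at most $81\theta^3\rho s/h^2=Rs/M$ indices to $\calC$.

\emph{Step 3: either $w$ is accurate or many true indices are added.} If $\|v\|_1\le s/(64\theta^2)$, then \eqref{eqn:total} gives $\|w-r\|_1\le s/(8\theta)$. Suppose instead that $\|v\|_1>s/(64\theta^2)$. Then
\[
 \sigma\|v\|^2\ge\sigma\|v\|_1^2/s>64\theta^2hs .
\]
The vectors $v$ and $r_{\calC}-w$ have disjoint supports. Using \eqref{eqn:onC} and $\|Ev\|_\infty\le\theta$, we obtain
\begin{align*}
 \langle v,G(r-w)\rangle&=\|\Psi v\|^2+\langle Ev,r_{\calC}-w\rangle\\
 &\ge\|\Psi v\|^2-2as_1\|Ev\|_\infty-16\theta^2hs\\
 &\ge\sigma\|v\|^2-16\theta^2hs>48\theta^2hs .
\end{align*}
The second inequality is Assumption \ref{ass:main}. Indeed, in case (L) we have $a=\|Ev\|_\infty$ and $s_1\le s-|\supp(v)|$, and in case (G) we have $a=0$.

Let $J$ be the number of indices of $\calA^\dag\setminus\calC$ added in line 6. For every $i\notin\calC$, \eqref{eqn:total} gives $|(G(r-w))_i|\le1+5\theta^2\le9\theta^2$. If $i$ is not added, then $|(G(r-w))_i|\le2h$. Hence
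\[
 \langle v,G(r-w)\rangle\le9\theta^2J+2hs\le9\theta^2J+8\theta^2hs .
\]
Comparing the two bounds gives $J>4hs$.

Finally, by Step 2, every round preceded only by regular rounds starts with $|\calC|\le Rs$. By Lemma \ref{lem:sample}, all $M$ rounds are regular with probability at least $M\pi_0$. In that event the second alternative of Step 3 cannot occur in every round, because $4hsM>s$. So some $w^m$ is accurate, and it is returned with probability $1/M$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold, and choose the parameters by \eqref{eqn:par}. A run of Algorithm \ref{alg:main}, with soft or hard thresholding, uses $O(\ln(2+\|y\|/\epsilon))$ products with $\Psi$ and $\Psi^t$, and $O(np\ln(2+\|y\|/\epsilon))$ arithmetic operations in total. With probability at least
\[
 \pi_*=\begin{cases}
 \exp(-C\ln^2(2\rho)), & \text{in case (L)},\\
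 p^{-C\ln(2\rho)}, & \text{in case (G)},
 \end{cases}
\]
its output satisfies
\begin{itemize}
\item[(i)] $\supp(x^*)\subset\calA^\dag$;
\item[(ii)] $\|x^*-x^\dag\|_\infty\le\lambda^*=2^{18}\theta^6\epsilon/\sigma$.
\end{itemize}
The constant $C$ and the implied constants depend only on $\theta$ and $\sigma$. If $\min_{i\in\calA^\dag}|x_i^\dag|>\lambda^*$, then (i) and (ii) give $\supp(x^*)=\calA^\dag$.
\end{theorem}
\begin{proof}
We track the following property of $x$ at the start of level $\ell$:
\begin{equation}\label{eqn:inv}
 \supp(x)\subset\calA^\dag,\qquad\|x-x^\dag\|_\infty\le\lambda_\ell .
\end{equation}
It holds for $\ell=0$, since $\sqrt\sigma\|x^\dag\|\le\|\Psi x^\dag\|\le\|y\|+\epsilon$. If it holds when the algorithm stops, then (i) and (ii) follow.

Assume \eqref{eqn:inv} at a level with $\lambda=\lambda_\ell\ge\lambda^*$, so that $\epsilon\le h\lambda$. We claim that \eqref{eqn:inv} passes to level $\ell+1$ whenever the vector $u$ used in line 6 satisfies
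\begin{equation}\label{eqn:l1}
 \|u-x^\dag\|_1\le\lambda s/(8\theta).
\end{equation}
Indeed, $u+\Psi^t(y-\Psi u)-x^\dag=E(x^\dag-u)+\Psi^t\eta$ then has entries of modulus at most $\lambda/8+\epsilon\le\lambda/4$, and \eqref{eqn:thr} applies.

If no guess is made in line 5, then $\supp(u)\subset\calA^\dag$ and
\[
 \sqrt\sigma\|u-x^\dag\|\le\|y-\Psi u\|+\epsilon\le2\delta\lambda\sqrt s ,
\]
which implies \eqref{eqn:l1}. If a guess is made, then Lemma \ref{lem:guess} with $r=(x^\dag-x)/\lambda$ and $\xi=\eta/\lambda$ gives \eqref{eqn:l1} with conditional probability at least $\pi_0$.

It remains to bound the number of guesses. Put
\[
 m_\ell=\lambda_\ell^{-2}\sum_{i:\,|x_i^\dag|\le\lambda_\ell}|x_i^\dag|^2 ,
\]
and call $\ell$ \emph{critical} if $m_\ell>\delta^2s/(4(1+\theta))$. This does not depend on the random draws. Each index of $\calA^\dag$ contributes at most $1+4^{-1}+4^{-2}+\cdots=4/3$ to $\sum_\ell m_\ell$. Hence there are at most $16(1+\theta)/(3\delta^2)\le K$ critical levels.

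We show that under \eqref{eqn:inv} no guess is made at a noncritical level. Let $P=I-(1+\theta)^{-1}\Psi_{\calA}\Psi_{\calA}^t$. After line 4,
\[
 y-\Psi u=P^K\big(\Psi(x^\dag_{\calA}-x)+\Psi(x^\dag-x^\dag_{\calA})+\eta\big).
\]
Since $\|\Psi_{\calA}\|^2\le\|\Psi_{\calA^\dag}\|^2\le1+\theta$, we have $\|P\|\le1$ and
\[
 \|P^K\Psi_{\calA}\|^2\le(1+\theta)\max_{0\le z\le1}z(1-z)^{2K}\le\frac{1+\theta}{K}\le\frac{\delta^2}{16}.
\]
By \eqref{eqn:inv}, $\|x^\dag_{\calA}-x\|\le\lambda\sqrt s$, and $|x_i^\dag|\le\lambda$ for $i\notin\calA$. Thus at a noncritical level
\[
 \|y-\Psi u\|\le\tfrac14\delta\lambda\sqrt s+\lambda\sqrt{(1+\theta)m_\ell}+h\lambda\le\delta\lambda\sqrt s .
\]

Consequently \eqref{eqn:inv} holds throughout with probability at least $\pi_0^K$. Both $k$ and $\ln(3R)$ are $O(\ln(2\rho))$, and $h$, $M$, $K$ depend only on $\theta$ and $\sigma$. This gives the stated $\pi_*$.

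There are $O(\ln(2+\|y\|/\epsilon))$ levels. Each uses $O(K+M)$ products with $\Psi$ and $\Psi^t$, and $O(n+p)$ further operations.
\end{proof}

Call an $s$-sparse vector \emph{admissible} if its support satisfies the inequality in (L), or in (G), according to the sampling used. In the ranges of $\theta$ listed after Assumption \ref{ass:main}, and with the values of $\sigma$ given there, all $s$-sparse vectors are admissible.

\begin{corollary}\label{cor:list}
Let $\mu s\le\theta$ and $\|\Psi\|^2\le\rho$, with $\theta$, $\sigma$, $\rho$ and $\pi_*$ as above.
\begin{itemize}
\item[(i)] For every $y$, the equation $\Psi x=y$ has at most $1/\pi_*$ admissible solutions.
\item[(ii)] For fixed $\theta,\sigma,\rho$ and rational $\Psi,y$, a list of $s$-sparse solutions containing all admissible ones can be computed in deterministic polynomial time.
\item[(iii)] Let Assumption \ref{ass:main} hold, and let $\|\Psi v\|^2\ge\sigma\|v\|^2$ for all $2s$-sparse $v$. For $\beta\in(0,1)$, $\lceil\pi_*^{-1}\ln(1/\beta)\rceil$ runs yield a single vector that satisfies \eqref{eqn:goal} with probability at least $1-\beta$.
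\end{itemize}
\end{corollary}
\begin{proof}
(i) Each support carries at most one admissible solution. Choose $\epsilon>0$ so small that these finitely many solutions are more than $2\lambda^*$ apart in $\ell^\infty$. Theorem \ref{thm:main} applies to each of them with the same input, and the success events are disjoint.

(ii) Use global sampling. By Cramer's rule, the nonzero entries of admissible solutions exceed $2^{-B}$ in modulus, with $B$ polynomial in the input length. Take $\lambda^*=2^{-B}$. Enumerate all random draws, abandoning a run once it needs more than $K$ guesses. This gives $O(p^{kMK})$ runs, and by the proof of Theorem \ref{thm:main} the support of each admissible solution is the support of some output. Solve $\Psi x=y$ on each output support consisting of at most $s$ independent columns. We may take $\theta$ and $\sigma$ rational, round $\lambda_0$ up, and square the test in line 5. Each level applies a bounded number of fixed rational matrices, so the bit lengths remain polynomial.

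(iii) With probability at least $1-\beta$ some run succeeds. Its output $x^*$ is $s$-sparse and has $\|\Psi^t(y-\Psi x^*)\|_\infty\le(1+\theta)\lambda^*+\epsilon$. Let $\bar x$ minimize this quantity among the $s$-sparse outputs, and put $v=\bar x-x^\dag$. Then $\|Gv\|_\infty\le(2+\theta)\lambda^*$ and
\[
 \sigma\|v\|_1^2/(2s)\le\|\Psi v\|^2\le\|v\|_1\|Gv\|_\infty .
\]
Hence $\|v\|_\infty\le\|Gv\|_\infty+\mu\|v\|_1\le t$, where $t=(1+2\theta/\sigma)(2+\theta)\lambda^*$. By \eqref{eqn:thr}, $T_t(\bar x)$ satisfies \eqref{eqn:goal}.
\end{proof}

\begin{remark}
If $\mu s<1$, any $s+1$ columns are independent. So on each support of size at most $s$, almost every coefficient vector is the only $s$-sparse solution for its data. For fixed $\theta<1$ and $\rho$, Corollary \ref{cor:list}(ii) returns any such uniquely determined rational signal alone.
\end{remark}

\begin{remark}
The norm need not be constant. In case (L), $1/\pi_*=p^{o(1)}$ as long as $\ln\rho=o(\sqrt{\ln p})$, which covers unions of polylogarithmically many orthonormal bases. On the other hand, the constants in \eqref{eqn:par} are far too large for Theorem \ref{thm:main} to predict practical performance, and no numerical experiments are reported.
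\end{remark}

\begin{remark}
The expression $\theta_2+2\theta_1\theta_2$ in Lemma \ref{lem:key}, and with it the number $\sqrt2-1/2$, also occurs in the analysis of basis pursuit for two orthonormal bases \cite{EladBruckstein}. Here $\Psi$ has no such structure. The sample $\hat r$ cancels the interference within $\calC$, so that the candidates behave like an orthonormal system.
\end{remark}

\section{Examples and Discussions}

We now show that the thresholds in Table \ref{tab:thr} and the dependence on $\rho$ in Theorem \ref{thm:main} cannot be improved in general. Let $N$ denote the number of $s$-sparse solutions of $\Psi x=y$. By the argument of Corollary \ref{cor:list}(i), no algorithm can attain \eqref{eqn:goal} for each of them, as $\epsilon\to0$, with probability larger than $1/N$. We also use the exponential time hypothesis (ETH), in the form that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$ \cite{IPZ}.

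\begin{theorem}\label{thm:sharp}
There are instances $(\Psi,y,s)$, with $p$ arbitrarily large, of each of the following kinds. Here $c>0$ is absolute, except in (iv), where it depends on $\theta$.
\begin{itemize}
\item[(i)] For any $\theta>\sqrt2-1/2$: $\mu s\le\theta$, $\|\Psi\|^2\le2$ and $N\ge\sqrt p/2$.
\item[(ii)] Two orthonormal bases with $\mu s=\sqrt2$ and $N\ge\sqrt p-1$; and two orthonormal bases with $\mu s<2$ and $N\ge p^{c\ln p}$.
\item[(iii)] For any integer $j\ge1$: $\mu s<2$, $\|\Psi\|^2\le2^j+2$, and at least $(p/2)^{j/2}$ solutions whose supports satisfy the inequality in (G) with $\sigma=1/3$.
\item[(iv)] For any $\theta>1/2$ and any sufficiently large $\rho$: $\mu s\le\theta$, $\|\Psi\|^2\le\rho$ and $N\ge\exp(c\ln^2\rho)$.
\item[(v)] $\mu s=1$, $\|\Psi\|^2\le3$ and $N\ge p^{c\ln p}$.
\end{itemize}
Moreover, under ETH, no algorithm decides whether $N>0$ for all rational instances with $\mu s\le1$ and $\|\Psi\|^2\le3$ in time $B^{o(\ln B)}$, where $B$ is the input length.
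\end{theorem}

In particular, for fixed $\theta\in(1/2,\sqrt2-1/2)$, the largest possible $N$ over all $n,p,s$ is $\exp(\Theta(\ln^2\rho))$ as $\rho\to\infty$. For $\theta>\sqrt2-1/2$ it is unbounded already when $\rho=2$. The following subsections prove the theorem.

\subsection{Spikes and simplices: proof of (i)}

Let $m$ be a large power of two. Let $\chi_1,\ldots,\chi_{m-1}\in\{\pm1\}^m$ be orthogonal to each other and to the all-ones vector $\one$. Put $l=\lceil(1+1/\sqrt2)m\rceil$, and let $\mu>0$ solve
\begin{equation}\label{eqn:root}
 ml\mu^2+(l-1)\mu=1 .
\end{equation}
For each $a$, let $f_{a,1},\ldots,f_{a,l}$ be the unit vertices of a regular simplex centered at $0$. Place these simplices in mutually orthogonal spaces, all orthogonal to $\mathbb R^m$. The columns of $\Psi$ are $e_1,\ldots,e_m$ and
\[
 \psi_{a,i}=\mu\chi_a+\sqrt{1-m\mu^2}\,f_{a,i}.
\]
By \eqref{eqn:root}, $\langle\psi_{a,i},\psi_{a,i'}\rangle=(ml\mu^2-1)/(l-1)=-\mu$ for $i\ne i'$. All other inner products of distinct columns are $0$ or $\pm\mu$, so the coherence is $\mu$.

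Since $\sum_if_{a,i}=0$, the matrix $\Psi\Psi^t$ is block diagonal. Its blocks have norms $1+ml\mu^2\le2$ and $(1-m\mu^2)l/(l-1)\le2$. For each $a$,
\[
 \one=(\one+\chi_a)-\frac1{l\mu}\sum_{i=1}^l\psi_{a,i}
\]
represents $y=\one$ with $s=m/2+l$ columns. As $m\to\infty$, \eqref{eqn:root} gives $\mu l\to1/\sqrt2$, and so $\mu s\to\sqrt2-1/2$. Finally, $p=m+(m-1)l$ and $N\ge m-1\ge\sqrt p/2$ for large $m$.

\subsection{Spikes and Walsh functions: proof of (ii) and (iii)}

These examples use the binary analogue of the Dirac combs in \cite{DonohoHuo}. Let $n$ be a power of two, and index the coordinates by binary vectors. Put $U_{uv}=(-1)^{u\cdot v}/\sqrt n$ and $\Psi=[I,U]$, so that $p=2n$ and $\mu=n^{-1/2}$. For binary subspaces $W_0\subset W$,
\[
 \one_{W_0}=-\one_{W\setminus W_0}+\frac{|W|}{\sqrt n}\,U\one_{W^\perp}.
\]
This represents $y=\one_{W_0}$ with $s=|W|-|W_0|+n/|W|$ columns.

Take $n=2^{2d+1}$, $\dim W_0=d$ and $\dim W=d+1$. Then $\mu s=\sqrt2$, and there are $2^{d+1}-1=\sqrt p-1$ choices of $W$.

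Next take $n=4^d$, $\dim W_0=d-j$ and $\dim W=d$. Then $\mu s=2-2^{-j}$, and there are at least $2^{jd}=(p/2)^{j/2}$ choices of $W$. The case $j=d$ completes (ii).

For (iii), let $d\ge\max(3,j)$ in the last example. Append a row that equals $2^{-d/2}$ on the columns of $U$ indexed by $W_0^\perp$, and $0$ elsewhere. Since $W^\perp\subset W_0^\perp$, every representation gives the same new measurement $2^{d/2}$. The squared norm of the matrix is at most $2+2^j$, and inner products of distinct columns still have modulus at most $2^{-d}$.

On the support of a representation, consider the two normalized indicators of $W\setminus W_0$ and $W^\perp$. The Gram matrix acts on their span as $\left(\begin{smallmatrix}1&z\\z&2\end{smallmatrix}\right)$ with $0\le z\le1$, and on the orthogonal complement as the identity. So its eigenvalues are at least $(3-\sqrt5)/2$. Normalizing the columns increases neither the norm nor the inner products, and leaves these eigenvalues at least $(3-\sqrt5)/(2+2^{1-d})>1/3$.

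\subsection{Symplectic frames: proof of (iv) and (v)}

We use the classical symplectic graphs and their equiangular lines; see \cite{BrouwerHaemers}. For a prime $q$, equip $\mathbb F_q^d\times\mathbb F_q^d$ with the form $[(u,v),(u',v')]=u\cdot v'-u'\cdot v$. A subspace on which the form vanishes has dimension at most $d$. It is called Lagrangian if its dimension is $d$, and then it is its own orthogonal complement. The graph $\{(u,Xu)\}$ is Lagrangian exactly when $X$ is symmetric, so there are at least $q^{d^2/2}$ Lagrangians.

For (iv), fix $q$ with $q/(2q-2)<\theta$, and put $m=q^{d-1}$. Index the columns by the $p=(q^{2d}-1)/(q-1)$ one-dimensional subspaces. Let $A$ be the $0/1$ matrix of the orthogonality relation, including the diagonal, and set
\[
 G=(2mI-2A+\one\one^t)/(2m-1).
\]
Counting the points of one hyperplane, and of the intersection of two, gives $A\one=\frac{p-1}q\one$ and $A^2=m^2I+\frac{m^2-1}{q-1}\one\one^t$. So $A$ has eigenvalues $\pm m$ on $\one^\perp$, and $G$ is positive semidefinite. Its diagonal entries are $1$ and its other entries are $\pm1/(2m-1)$. Thus $G=\Psi^t\Psi$ with $\mu=1/(2m-1)$.

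A Lagrangian $L$ contains $s=(q^d-1)/(q-1)$ indices, and $A\one_L=m\one_L+(s-m)\one$. Hence $G\one_L$, and therefore $\Psi\one_L$, does not depend on $L$. Take this vector as $y$, and let $d$ be the largest integer with $q^{2d}\le\rho$. Then $\|\Psi\|^2\le p\le\rho$ and $N\ge q^{d^2/2}\ge\exp(c\ln^2\rho)$. Also $\mu s\to q/(2q-2)<\theta$ as $\rho\to\infty$. Adding orthogonal columns makes $p$ as large as desired.

For (v), let $q=2$ and $m=2^d\ge4$. Put $H_{\alpha\beta}=(-1)^{[\alpha,\beta]}$ for $\alpha,\beta\in\mathbb F_2^{2d}$, so that $H^2=m^2I$. The columns $\psi_\alpha$ of $(mI-H)/\sqrt{2m(m-1)}$ have Gram matrix $(mI-H)/(m-1)$. They are unit vectors with coherence $1/(m-1)$, and the Gram matrix has norm $2m/(m-1)\le3$. Let $\Psi$ consist of the $\psi_\alpha$ with $\alpha\ne0$, and put $y=-\psi_0$ and $s=m-1$.

The $s$-sparse solutions $x$ correspond to the vectors $w=x+e_0$ with $Hw=mw$, $w_0=1$ and at most $m$ nonzero entries. These are exactly the indicators of Lagrangians. Indeed, $H\one_L=m\one_L$. Conversely,
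\[
 m\|w\|_\infty=\|Hw\|_\infty\le\|w\|_1\le m\|w\|_\infty
\]
forces $w$ to have exactly $m$ nonzero entries, all of modulus $1$. Row $0$ of $Hw=mw$ shows that they all equal $1$. The rows in $\supp(w)$ then show that the form vanishes on $\supp(w)$. A set of $2^d$ vectors with this property is a Lagrangian. Thus $N\ge2^{d^2/2}$ with $p=4^d-1$, which proves (v).

\subsection{Hardness at $\mu s=1$}

By sparsification \cite{IPZ} and the usual replacement of a variable by a cycle of copies, ETH also applies to formulas whose clauses have at most three literals and whose variables occur in at most three clauses. Take such a formula with $\nu$ variables. We split it into blocks of size about $\sqrt\nu$, in the spirit of \cite{AIM}.

Each variable shares a clause with at most six others. Greedy coloring therefore splits the variables into at most $\sqrt\nu+7$ \emph{groups} of size at most $\lceil\sqrt\nu\rceil$, such that no clause contains two variables of one group. A second greedy coloring splits the clauses into at most $9\lceil\sqrt\nu\rceil$ \emph{classes}, such that no two clauses of one class meet the same group.

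Let $d=O(\sqrt\nu)$ be the total number of groups and classes, and index the rows and columns of a $d\times d$ binary matrix by them. For a group $a$ and a class $b$, at most one variable of $a$ occurs in $b$. If there is one, label the positions $(a,b)$ and $(b,a)$ with it.

Define sets $V_i\subset\mathbb F_2^d$ of allowed $i$th columns as follows. For a group, entries with the same label must agree. For a class, the labeled entries must satisfy its clauses. The formula is satisfiable if and only if some symmetric $X$ has $Xe_i\in V_i$ for all $i$.

In the instance of (v), delete the columns indexed by $(0,v)$, and those indexed by $(e_i,v)$ with $v\notin V_i$. This preserves $\mu s\le1$ and $\|\Psi\|^2\le3$. A Lagrangian whose nonzero vectors all survive is the graph of a symmetric $X$ with $Xe_i\in V_i$, and conversely. So $N>0$ if and only if the formula is satisfiable.

To obtain rational entries, put $D=2m(m-1)$ and replace $(mI-H)/\sqrt D$ by a stack of $D$ copies of $(mI-H)/D$, which has the same Gram matrix. The instance is built in time $2^{O(\sqrt\nu)}$. An algorithm with running time $B^{o(\ln B)}$ would thus decide the formula in time $2^{o(\nu)}$, contradicting ETH. This completes the proof of Theorem \ref{thm:sharp}.

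\section{Conclusion}

Thresholding with continuation keeps its support and $\ell^\infty$ guarantees beyond $\mu s=1/2$, in the sense of list recovery, once a bounded number of random corrections is allowed along the path. For real matrices of bounded norm with $\mu s\le\theta$, a constant number of runs suffices if $\theta<\sqrt2-1/2$. Polynomially many runs suffice if $\theta<1$, and for any fixed $\theta$ if the true support is well conditioned. For two orthonormal bases the thresholds are $\sqrt2$ and $2$, and all four thresholds are sharp. Finding a version with constants small enough for practical use remains open.

\begin{thebibliography}{99}

\bibitem{DonohoElad} D. L. Donoho and M. Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 100, pp. 2197--2202, 2003.

\bibitem{GribonvalNielsen} R. Gribonval and M. Nielsen, ``Sparse representations in unions of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, pp. 3320--3325, 2003.

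\bibitem{Tropp04} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, pp. 2231--2242, 2004.

\bibitem{Maleki} A. Maleki, ``Coherence analysis of iterative thresholding algorithms,'' arXiv:0904.1193, 2009.

\bibitem{JJL} Y. Jiao, B. Jin, and X. Lu, ``Iterative soft/hard thresholding with homotopy continuation for sparse recovery,'' arXiv:1704.03121, 2017.

\bibitem{CaiWangXu} T. T. Cai, L. Wang, and G. Xu, ``Stable recovery of sparse signals and an oracle inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 3516--3522, 2010.

\bibitem{Tropp08} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, pp. 1--24, 2008.

\bibitem{Herzet} C. Herzet, A. Dr\'emeau, and C. Soussen, ``Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 459--470, 2016.

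\bibitem{EladBruckstein} M. Elad and A. M. Bruckstein, ``A generalized uncertainty principle and sparse representation in pairs of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, pp. 2558--2567, 2002.

\bibitem{FeuerNemirovski} A. Feuer and A. Nemirovski, ``On sparse representation in pairs of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, pp. 1579--1581, 2003.

\bibitem{DragottiLu} P. L. Dragotti and Y. M. Lu, ``On sparse representation in Fourier and local bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 7888--7899, 2014.

\bibitem{AboKhamis} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, ``Sparse approximation, list decoding, and uncertainty principles,'' arXiv:1404.5190, 2014.

\bibitem{Civril} A. \c{C}ivril, ``Sparse approximation is provably hard under coherent dictionaries,'' arXiv:1702.02885, 2017.

\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

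\bibitem{AKK} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol. 58, pp. 193--210, 1999.

\bibitem{Barman} S. Barman, ``Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2015.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, pp. 512--530, 2001.

\bibitem{DonohoHuo} D. L. Donoho and X. Huo, ``Uncertainty principles and ideal atomic decomposition,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, pp. 2845--2862, 2001.

\bibitem{BrouwerHaemers} A. E. Brouwer and W. H. Haemers, \emph{Spectra of Graphs}. New York: Springer, 2012.

\bibitem{AIM} S. Aaronson, R. Impagliazzo, and D. Moshkovitz, ``AM with multiple Merlins,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2014.

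\end{thebibliography}
\end{document}
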